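# CORRECTION OF EPSILON SADDLE POINTS IN CONVEX VECTOR OPTIMIZATION: AN INTEGRAL TEST FOR ALMOST ALL AFFINE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## PREFACE

We consider finite dimensional convex programs with $q\ge2$ criteria, a compact domain, and data that are finite on a neighbourhood of the domain. An $\varepsilon$-saddle point of the weighted Lagrangian is to be replaced by an exact one, so that the weights change, and the criteria deteriorate, by at most $O(\sqrt\varepsilon)$. We ask how far the decision and the Lagrange multiplier must then move. A bound $O(\psi(\varepsilon))$, uniform along the Pareto set, holds for almost every affine perturbation of the criteria and constraints of every such program if and only if

$$\int_0\frac{d\varepsilon}{\psi(\varepsilon)^{q+1}}<\infty .$$

The condition is necessary for the decisions alone, and also for the multipliers alone. Neither smoothness nor strict convexity is assumed.

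## CONTENTS

1. Introduction
2. Epsilon Saddle Triples and Their Corrections
3. Estimates for Decisions and Multipliers
4. A Convex Function with Many Flat Chords
5. The Integral Test
6. Conclusion
7. References

## 1. INTRODUCTION

Approximate solutions of vector problems go back to S. S. Kutateladze [1] and P. Loridan [2], and D. J. White [3] compared them with exact solutions. Their duality theory was developed by I. Vályi [4], [5], with the aim of making duality usable when a computation is stopped early. He observed that the error may grow in passing from a saddle point to a solution. C. Gutiérrez, B. Jiménez and V. Novo [6] later obtained saddle point theorems for another notion of approximate solution. These results measure the error in the space of criteria. They do not tell whether the computed decision and multiplier are near exact ones.

For an individual problem the convergence can be arbitrarily slow, so one asks what happens for almost all perturbations of the data. With one criterion the answer is classical. Alexandrov's theorem, applied to the optimal value as a function of a linear term and of the right hand side, gives the distance $O(\sqrt\varepsilon)$ for both decisions and multipliers. See R. T. Rockafellar and R. J.-B. Wets [7] for that theorem, and D. Drusvyatskiy and A. S. Lewis [8] for related generic properties.

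With several criteria, one perturbation has to serve a continuum of scalar problems. M. Rocca [9] proved well-posedness results that are generic in the sense of category. T. V. Nghi, L. N. Kien and N. V. Tuyen [10] studied qualitative stability under linear perturbations. N. Hamada et al. [11] applied generic linear perturbations to smooth strongly convex problems, and J. Klemenc and A. Scagliotti [12] obtained results valid for almost every weight. We know of no published bound for decisions and multipliers that covers nonsmooth convex data and all weights simultaneously.

Theorem 5.1 determines all such bounds, for the problems and the corrections described in the Preface. In particular, for $q\ge2$ the bound

$$\big(\varepsilon\log^{\alpha}(1/\varepsilon)\big)^{1/(q+1)}$$

is valid if and only if $\alpha>1$. The numbers of variables and constraints and the shapes of the ordering cones do not enter the test. The bound $\varepsilon^{1/(q+1)}$, which is the classical one for $q=1$, fails for every $q\ge2$.

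Our basic estimate adapts the method by which G. Ewald, D. G. Larman and C. A. Rogers [13] bounded the set of directions of segments on a convex surface, using the regions of A. M. Macbeath [14]. The upper bound for decisions follows from it quickly. The main contributions are the bound for multipliers (Theorem 3.2) and the construction showing that the integral condition is necessary (Theorem 4.1). We also use the idea of the theorem of A. Brøndsted and R. T. Rockafellar [15], the parametrization of G. J. Minty [16], and the second moment method of K. L. Chung and P. Erdős [17].

## 2. EPSILON SADDLE TRIPLES AND THEIR CORRECTIONS

Let $X=\mathbb R^n$, $Y=\mathbb R^q$ and $Z=\mathbb R^m$. The spaces $Y$ and $Z$ are ordered by closed, convex, pointed cones $C$ and $K$ with interior points, whose dual cones are $C^+$ and $K^+$. We fix a unit vector $e\in\operatorname{int}C$. The error vector is $\varepsilon e$ with $\varepsilon\ge0$, and the set of weights is the compact convex set

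$$B=\{w\in C^+:\langle w,e\rangle=1\}.$$

The symbol $|\cdot|$ denotes both Euclidean norm and Lebesgue measure. If a function $H$ is finite at $\nu$, then $\partial_\varepsilon H(\nu)$ is the convex set of all $p$ with $H(\bar\nu)\ge H(\nu)+\langle p,\bar\nu-\nu\rangle-\varepsilon$ for every $\bar\nu$.

**Definition 2.1.**

A *problem* consists of a nonempty compact convex set $\Delta\subset X$ and maps $f$ and $g$, with values in $Y$ and $Z$, defined on an open convex set containing $\Delta$. We require $\langle w,f\rangle$ and $\langle\lambda,g\rangle$ to be convex for all $w\in C^+$ and $\lambda\in K^+$. In particular $f$ and $g$ are locally Lipschitz.

For $\pi=(T,S,u)\in L(X,Y)\times L(X,Z)\times Z$ we put

$$f_\pi(x)=f(x)+Tx,\qquad g_\pi(x)=g(x)+Sx-u,$$

and consider the perturbed problem

$$\text{minimize } f_\pi \text{ on } F_\pi=\{x\in\Delta:g_\pi(x)\le0\}.\tag{$P_\pi$}$$

A point $x\in F_\pi$ is an *$\varepsilon$-solution* if $f_\pi(F_\pi)$ does not meet $f_\pi(x)-\varepsilon e-(C\setminus\{0\})$. The *Slater condition* means that $-g_\pi(x_1)\in\operatorname{int}K$ for some $x_1\in\Delta$.

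**Definition 2.2.**

An element $(x,w,\lambda)\in F_\pi\times B\times K^+$ is an *$\varepsilon$-saddle triple* if

$$\langle w,f_\pi(x)\rangle\le\langle w,f_\pi(\bar x)\rangle+\langle\lambda,g_\pi(\bar x)\rangle+\varepsilon\qquad\forall\,\bar x\in\Delta.\tag{2.1}$$

Solutions and triples with $\varepsilon=0$ are called *exact*.

Inequality (2.1) says that the duality gap of the weighted problem is at most $\varepsilon$. Under the Slater condition, separation and the scalar multiplier rule show that every $\varepsilon$-solution is the first component of an $\varepsilon$-saddle triple. Conversely, if (2.1) holds with $w\in\operatorname{int}C^+$, then $x$ is an $\varepsilon$-solution.

The saddle points of [5] are pairs $(x,R)$ for the Lagrangian $f_\pi(x)+Rg_\pi(x)$, with $R$ a positive operator. Suppose that $R=\langle\lambda,\cdot\rangle e$. By [5, Theorem 2.1] and separation, an $\varepsilon e$-saddle point then gives a $2\varepsilon$-saddle triple. Conversely, an exact triple gives an exact saddle point, with minimality understood weakly if $w\notin\operatorname{int}C^+$.

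Some restriction on $R$ is unavoidable. Take $C=\mathbb R^2_+$, $K=\mathbb R_+$, $\Delta=[0,1]$, $f(x)=(x,x)$, $g(x)=-x-1$ and $Rz=(0,2z)$. Then $(1,R)$ is an $\varepsilon e$-saddle point in the sense of [5] for every $\varepsilon>0$, while the only exact solution is $0$. This persists for all small $\pi$. For this reason we work with triples.

**Definition 2.3.**

A *$\gamma$-correction* of an $\varepsilon$-saddle triple $(x,w,\lambda)$ is an exact saddle triple $(x',w',\lambda')$ of the same problem $(P_\pi)$ such that

$$|w'-w|\le\gamma\sqrt\varepsilon,\qquad f_\pi(x')\le f_\pi(x)+\gamma\sqrt\varepsilon\,e .$$

A *gauge* is a continuous, strictly increasing function $\psi$ on an interval $[0,\varepsilon_0]$ with $\psi(0)=0$.

The problem $(P_\pi)$ has *joint rate* $\psi$ if there is a $\gamma$ such that, for all small $\varepsilon>0$, every $\varepsilon$-saddle triple has a $\gamma$-correction with

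$$|x'-x|+|\lambda'-\lambda|\le\gamma\psi(\varepsilon).$$

If this bound is required only for $|x'-x|$, or only for $|\lambda'-\lambda|$, we speak of *primal rate* or *dual rate* $\psi$.

Under the Slater condition corrections always exist. Put $\gamma_0=3\max\{|w|^2:w\in B\}$.

**Proposition 2.1.**

Suppose that $(P_\pi)$ satisfies the Slater condition and $\varepsilon\le1$. Then every $\varepsilon$-saddle triple $(x,w,\lambda)$ has a $\gamma_0$-correction $(x',w',\lambda')$ such that

(a) $(x,w',\lambda')$ is an $\varepsilon$-saddle triple and $|w'-w|\le\sqrt\varepsilon$;

(b) there is a $y'\ge f_\pi(x')$ with $\langle w',y'\rangle\le\langle w',f_\pi(x)\rangle$ and $|y'-f_\pi(x)|\le\gamma_0\sqrt\varepsilon$.

**Proof.**

The continuous convex-concave function

$$(\bar x,\bar w)\mapsto\langle\bar w,f_\pi(\bar x)-f_\pi(x)\rangle-\tfrac12|\bar w-w|^2$$

has a saddle point $(x',w')$ on $F_\pi\times B$. Since $x'$ minimizes $\langle w',f_\pi\rangle$ on $F_\pi$, there is a $\lambda'$ for which $(x',w',\lambda')$ is an exact triple. Put $v=f_\pi(x')-f_\pi(x)$. The maximality of $w'$ gives

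$$\langle w'-\bar w,\,v-(w'-w)\rangle\ge0\qquad\forall\,\bar w\in B.\tag{2.2}$$

By (2.1), by (2.2) with $\bar w=w$, and by the minimality of $x'$,

$$-\varepsilon+|w'-w|^2\le\langle w,v\rangle+|w'-w|^2\le\langle w',v\rangle\le0 .$$

This proves (a). Now let

$$y'=f_\pi(x)+(w'-w)+\langle w',v-(w'-w)\rangle e .$$

By (2.2), $\langle\bar w,y'-f_\pi(x')\rangle\ge0$ for all $\bar w\in B$, with equality at $w'$. Also $|y'-f_\pi(x)|\le3\sqrt\varepsilon\max_B|\bar w|$. These facts give (b), as well as $f_\pi(x')\le y'\le f_\pi(x)+\gamma_0\sqrt\varepsilon\,e$. ∎

## 3. ESTIMATES FOR DECISIONS AND MULTIPLIERS

For $\theta\in\mathbb R^{d-1}$ we write $\bar\theta=(1,\theta)\in\mathbb R^d$. The first proposition is the form of the argument of [13] that we need.

**Proposition 3.1.**

Let $H:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, let $U\subset\mathbb R^d$ be an open ball, and let $\varepsilon,\delta>0$. Consider the pairs $(\theta,\sigma)\in\mathbb R^{d-1}\times\mathbb R$ for which there are $\nu$ and $p,p'\in\partial_\varepsilon H(\nu)$ with

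$$|p'-p-\delta\bar\theta|\le\sqrt\varepsilon,\qquad\langle\nu,\bar\theta\rangle=\sigma,\qquad\nu+p\in U,\qquad\nu+p+\delta\bar\theta\in U .$$

These pairs lie in a Borel set of measure at most $c_d\,\varepsilon\,|U|\,\delta^{-d-1}$, where $c_d$ depends only on $d$.

**Proof.**

We may assume that such a pair exists. Define the convex function

$$h(a)=\sup_{\bar\nu}\{\langle\bar\nu,a\rangle-H(\bar\nu)-\tfrac12|\bar\nu|^2\}.$$

Let $\ell$ be the affine function of $a$ in the braces for $\bar\nu=\nu$. If $p\in\partial_\varepsilon H(\nu)$, then the subgradient inequality and completion of the square give

$$\ell(a)\le h(a)\le\ell(a)+\varepsilon+\tfrac12|a-\nu-p|^2.\tag{3.1}$$

In particular $h$ is finite. Put

$$E=\{(a,t):a\in U,\ t>h(a)\},\qquad E_0=\{(a,t)\in E:t<h(a)+5\varepsilon\}.$$

For $z\in E$ the set $M(z)=(E-z)\cap(z-E)$ is a bounded, symmetric, convex neighbourhood of $0$. If $z=c+\frac12v$ with $v\in M(c)$, then $z=\frac12c+\frac12(c+v)$ and $c=\frac23z+\frac13(c-v)$. The convexity of $E$ therefore yields

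$$\tfrac12M(c)\subset M(z)\subset\tfrac32M(c).\tag{3.2}$$

The function

$$G(v)=\int_{E_0}\frac{\mathbf 1_{M(z)}(v)}{|M(z)|}\,dz$$

has integral $|E_0|=5\varepsilon|U|$ over $\mathbb R^{d+1}$.

Take a pair $(\theta,\sigma)$ as in the statement. By (3.1), applied to $p$ and to $p'$, the points of the graph of $\ell+3\varepsilon$ above $\nu+p$ and $\nu+p+\delta\bar\theta$ belong to $E$. Their difference is $\delta(1,\theta,\sigma)$. Let $c$ be their midpoint. The affine function $t-\ell(a)$ is positive on $E$ and equals $3\varepsilon$ at $c$. It is therefore less than $5\varepsilon$ on $c+\frac12M(c)$, so this set lies in $E_0$. Integrating over it and using (3.2), we get

$$G\big(t(1,\theta,\sigma)\big)\ge3^{-d-1}\qquad(0\le t\le\delta/4).$$

Thus $\int_0^{\delta/4}G(t(1,\theta,\sigma))\,t^d\,dt$ is at least a constant multiple of $\delta^{d+1}$. The integral of this expression over all $(\theta,\sigma)$ is at most $\int G$. Markov's inequality completes the proof. ∎

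Now fix a problem. For a positive integer $l$, let $\Pi_l$ be the compact set of those $\pi$ with $|\pi|\le l$ for which $-K$ contains a ball of radius $1/l$ centred in $g_\pi(\Delta)$.

Almost every $\pi$ with $F_\pi\ne\emptyset$ belongs to some $\Pi_l$. Indeed, for fixed $S$ the feasible right hand sides form the convex set $(g+S)(\Delta)+K$. Its boundary is a null set, and its interior points satisfy the Slater condition.

In the rest of this section the implied constants depend only on the problem, the cones, $e$ and $l$. Inserting the Slater point in (2.1) shows that $|\lambda|=O(1)$ for all $\varepsilon$-saddle triples with $\varepsilon\le1$ and $\pi\in\Pi_l$.

**Definition 3.1.**

Let $0<\varepsilon,\delta\le1$. The set $\mathcal P_l(\varepsilon,\delta)$ consists of those $\pi\in\Pi_l$ for which there are an $\varepsilon$-saddle triple $(x,w,\lambda)$, a point $x'\in F_\pi$ and a vector $y'\ge f_\pi(x')$ with

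$$\langle w,y'\rangle\le\langle w,f_\pi(x)\rangle,\qquad|y'-f_\pi(x)|\le\sqrt\varepsilon,\qquad|x'-x|_\infty\ge\delta .$$

The set $\mathcal D_l(\varepsilon,\delta)$ consists of those $\pi\in\Pi_l$ for which there are $\varepsilon$-saddle triples $(x,w,\lambda)$ and $(x,w',\lambda')$ with

$$|w'-w|\le\sqrt\varepsilon,\qquad|\lambda'-\lambda|_\infty\ge\delta .$$

All the variables are bounded and all the conditions are closed. Hence each of these sets is a finite union of compact sets, one for each coordinate in which the distance $\delta$ may be reached. In the next two proofs it suffices to treat the first coordinate, and Fubini's theorem applies.

**Theorem 3.1.**

$$|\mathcal P_l(\varepsilon,\delta)|=O(\varepsilon\,\delta^{-q-1}).$$

**Proof.**

Fix $S$, $u$ and all columns of $T$ except the first, which we call $r$. Then $F=F_\pi$ is fixed, and $f_\pi(x)=f_0(x)+x_1r$ with a fixed map $f_0$. Let a hat denote orthogonal projection onto $e^\perp\cong\mathbb R^{q-1}$. For $\nu\in\mathbb R^q$ put

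$$H(\nu)=\sup\{\langle\nu,(x_1,\hat y)\rangle-\langle e,y\rangle:\ x\in F,\ y\ge f_0(x)\}.$$

Take $x,w,x',y'$ as in Definition 3.1, with $|x_1'-x_1|\ge\delta$, and let $\nu=-(\langle w,r\rangle,\hat w)$. For this $\nu$ the expression being maximized is $-\langle w,y+x_1r\rangle$, so $H(\nu)=-\min_F\langle w,f_\pi\rangle$. Both $(x,f_0(x))$ and $(x',y'-x_1'r)$ attain the supremum to within $\varepsilon$. Their images $p,p'$ under $(x,y)\mapsto(x_1,\hat y)$ therefore belong to $\partial_\varepsilon H(\nu)$.

With $\theta=-\hat r$ and $\sigma=-\langle e,r\rangle$ we have

$$|p'-p-(x_1'-x_1)\bar\theta|\le\sqrt\varepsilon,\qquad\langle\nu,\bar\theta\rangle=\sigma .$$

Interchanging $p$ and $p'$ if necessary and then moving $p'$ towards $p$, we may replace $x_1'-x_1$ by $\delta$. All these vectors are bounded. Proposition 3.1, with $d=q$ and a ball of radius $O(1)$, bounds the measure of the possible columns $r$ by $O(\varepsilon\delta^{-q-1})$. ∎

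For multipliers this argument has no direct counterpart, since it would require perturbing the constraints by multiples of the criteria. We use instead the order on the weights: adding an element of $C^+$ to a weight adds a convex function to the objective. This reduces the question to $O(\delta^{1-q})$ scalar problems, at the cost of an uncertainty $O(\delta)$ in the linear term. A local application of Proposition 3.1 absorbs that uncertainty.

**Theorem 3.2.**

$$|\mathcal D_l(\varepsilon,\delta)|=O(\varepsilon\,\delta^{-q-1}).$$

**Proof.**

We may assume $\varepsilon\le\delta^2$, since otherwise the bound is trivial. Write $T=T_0+\langle\xi,\cdot\rangle e$, where $T_0$ has its range in $e^\perp$. Let $\theta\in\mathbb R^n$ be the first row of $S$ and $\sigma$ the first coordinate of $u$. We fix all parameters except $(\xi,\theta,\sigma)$. With $z_1$ the first unit vector of $Z$, we have

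$$f_\pi(x)=f_0(x)+\langle\xi,x\rangle e,\qquad g_\pi(x)=g_0(x)+(\langle\theta,x\rangle-\sigma)z_1,$$

where $f_0$ and $g_0$ are fixed. For $a\in C^+$ define on $\mathbb R\times X$

$$H_a(t,x)=\begin{cases}\langle a,f_0(x)\rangle&\text{if }x\in\Delta\text{ and }g_0(x)\le tz_1,\\+\infty&\text{otherwise.}\end{cases}$$

These functions do not depend on $(\xi,\theta,\sigma)$.

Take two triples as in Definition 3.1, labelled so that $\lambda_1-\lambda_1'\ge\delta$. Since (2.1) is linear in $(w,\lambda)$, we may move $(w',\lambda')$ towards $(w,\lambda)$ until $\lambda_1-\lambda_1'=\delta$. Put $\nu=(\sigma-\langle\theta,x\rangle,\,x)$. As $x$ is feasible, $\nu$ lies in the common domain of the functions $H_a$. Moreover

$$\langle\nu,\bar\theta\rangle=\sigma.\tag{3.3}$$

For any $\bar\nu=(\bar t,\bar x)$ in that domain we have $\langle\lambda,g_\pi(\bar x)\rangle\le\lambda_1\langle\bar\theta,\bar\nu-\nu\rangle$, and similarly for $\lambda'$. So (2.1) gives

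$$-(0,\xi)-\lambda_1\bar\theta\in\partial_\varepsilon H_w(\nu),\qquad-(0,\xi)-\lambda_1'\bar\theta\in\partial_\varepsilon H_{w'}(\nu).\tag{3.4}$$

We next replace $w$ and $w'$ by one weight from a finite list. Fix a $w_0$ such that the unit ball around $w_0$ lies in $C^+$, and a $\delta$-net of $B$ with $O(\delta^{1-q})$ elements. Choose $w_*$ in the net with $|w-w_*|\le\delta$, and set

$$a_0=w+\sqrt\varepsilon\,w_0,\qquad a=w_*+2\delta w_0 .$$

The vectors $a_0-w$ and $a_0-w'$ lie in $C^+$ and have norm $O(\sqrt\varepsilon)$. The vector $a-a_0$ lies in $C^+$ and has norm $O(\delta)$. The scalar products of these three vectors with $f_0$ are convex functions. Choose subgradients $\zeta,\zeta',\zeta''$ of them at $x$. Their norms are $O(\sqrt\varepsilon)$, $O(\sqrt\varepsilon)$ and $O(\delta)$.

Add $(0,\zeta+\zeta'')$ to the first vector in (3.4) and $(0,\zeta'+\zeta'')$ to the second. We obtain $p,p'\in\partial_\varepsilon H_a(\nu)$ with

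$$p'-p=\delta\bar\theta+O(\sqrt\varepsilon),\qquad p=-(0,\xi)-\lambda_1\bar\theta+O(\delta).\tag{3.5}$$

The vector $\nu+p$ is bounded, so it lies in one of $O(\delta^{-n-1})$ fixed cubes of side $\delta$. We estimate the measure of those $(\xi,\theta,\sigma)$ that lead to a given $a$ and a given cube.

By (3.3) and (3.5), Proposition 3.1 applies to $H_a$, with $d=n+1$, a constant multiple of $\varepsilon$, and a ball of radius $O(\delta)$. It confines $(\theta,\sigma)$ to a Borel set of measure $O(\varepsilon/\delta)$.

To confine $\xi$, note that $p_i\in\partial_\varepsilon H_a(\nu_i)$ for $i=1,2$ implies $\langle p_1-p_2,\nu_1-\nu_2\rangle\ge-2\varepsilon$. Consequently

$$|p_1-p_2|^2\le|(\nu_1+p_1)-(\nu_2+p_2)|^2+4\varepsilon .$$

Thus $a$ and the cube determine $p$ up to $O(\delta)$. By (3.5), the first coordinate of $p$ determines $\lambda_1$ up to $O(\delta)$. For each given $\theta$, the other coordinates then confine $\xi$ to a ball of radius $O(\delta)$.

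Summing over the weights and the cubes, we find the total measure

$$O\big(\delta^{1-q}\cdot\delta^{-n-1}\cdot(\varepsilon/\delta)\cdot\delta^{n}\big)=O(\varepsilon\,\delta^{-q-1}).\qquad∎$$

Letting $\varepsilon\to0$, we see in particular that for almost every $\pi$ no weight admits two different exact multipliers.

## 4. A CONVEX FUNCTION WITH MANY FLAT CHORDS

Both counterexamples of Section 5 will come from the following scalar result.

**Theorem 4.1.**

Let $d\ge2$, $0\le a_k\le1$ and $\sum a_k=\infty$. There are a Lipschitz convex function $\varphi:\mathbb R^d\to\mathbb R$ and a set $\Omega\subset\mathbb R^{d-1}\times\mathbb R$ of positive measure with the following property. For each $(\theta,\sigma)\in\Omega$ there are infinitely many $k$ with $a_k>0$ for which some $x\in[0,1]^d$ satisfies:

(a) there is a $p\in\partial_\varepsilon\varphi(x)$ with $\langle p,\bar\theta\rangle=\sigma$, where $\varepsilon=81a_k2^{-k(d+1)}$;

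(b) $\langle p',\bar\theta\rangle<\sigma$ for every subgradient $p'$ of $\varphi$ at every point of

$$V_k(x)=\{x+t\bar\theta+(0,\zeta):\ |t|\le2^{-k-2},\ |\zeta|\le2^{-5k/4}\}.$$

The proof occupies the rest of the section. The $k$-th scale has to supply a set of pairs of measure comparable to $a_k$, and these sets must not overlap too much. We build $\varphi$ from functions that are affine on thin tubes. A chord of length $2^{-k}$ in a tube of width $b$ may make an angle of about $2^kb$ with the axis, so one tube can serve many scales in different directions. Random tilts control the remaining overlaps.

Unless stated otherwise, implied constants in this section depend only on $d$.

*The scales.* Call an index $l$ a peak if $a_k\le2^{(k-l)/2}a_l$ for all $k>l$. Given $k$, an index $l\ge k$ maximizing $a_l2^{-l/2}$ is a peak, and $a_k\le2^{(k-l)/2}a_l$. Hence the sum of $a_l$ over the peaks diverges. It still diverges after we discard the peaks with $a_l<l^{-2}$.

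The intervals $[20m_i+2,\,21m_i]$, where $m_i=\lceil1.01^i\rceil$, cover all large integers. Keep only a suitable residue class of the indices $i$ modulo a large integer, and drop finitely many of them. We obtain integers $n_j$ with $n_{j+1}\ge22d\,n_j$, and sets $J_j\subset[20n_j+2,\,21n_j]$ of the remaining peaks, such that

$$\sum_jA_j=\infty,\qquad\text{where } A_j=\sum_{k\in J_j}a_k .$$

Here $n_1$ may be taken as large as we wish. Put $J=\bigcup J_j$, $\eta_k=a_k2^{-kd}$, and

$$\tau_j=2^{-n_j},\quad\rho_j=\tau_j^{20},\quad b_j=\tau_j^{23},\quad\kappa_1=1,\quad\kappa_{j+1}=\tau_j^{22(d-1)},$$

$$\bar\kappa_j=\sum_{i>j}\kappa_i,\qquad\beta_j=2^{-j}\beta,\qquad r_j=\beta_j^4\kappa_jb_j^2/\rho_j .$$

We first choose $\beta>0$ small, depending on $d$, and then $n_1$ large. We have $\kappa_j\ge\tau_j$, $\bar\kappa_j\le2\kappa_{j+1}$ and $r_j\ge\beta_j^4\tau_j^{27}$. For $k\in J_j$,

$$\tau_j^3\le2^kb_j\le\tau_j^2,\qquad\kappa_{j+1}2^{-k}\le(21n_j)^2\tau_j\,\eta_k,\qquad\eta_k\le\rho_j^d\le\kappa_j\rho_j.\tag{4.1}$$

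*The function.* Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$. The function

$$h(s)=\sum_{k\in J}\eta_k\sum_{i=0}^{2^{k+1}}\max\{s-i2^{-k},0\}$$

is convex, and it is Lipschitz because $d\ge2$. Let $h'$ be its right derivative. On an open dyadic interval of length $2^{-l}$, the oscillation of $h'$ is at most $\sum_{k\in J,\,k>l}2^{k-l}\eta_k$. This is always at most $2^{-ld}$. By the peak property it is at most $3\eta_l$ when $l\in J$.

Divide $[0,1]^d$ into dyadic cubes $Q$ of side $\rho_j$, the cubes of *level* $j$, with centres $c_Q=(s_Q,z_Q)$. Let $\Lambda_j=b_j\mathbb Z^{d-1}\cap[-\rho_j,\rho_j]^{d-1}$. For every $j$, every $Q$ of level $j$ and every $y\in\Lambda_j$, take independent uniformly distributed variables

$$v_Q\in[-\tfrac14,\tfrac14]^{d-1},\qquad\xi_Q\in[0,\beta_j^2\kappa_j\rho_j],\qquad\xi_{Q,y}\in[0,r_j].$$

Put $\chi_Q(x)=z-z_Q-(s-s_Q)v_Q$, and define the affine functions

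$$\ell_{Q,y}(x)=\kappa_j\big(\langle c_Q,x\rangle-\tfrac12|c_Q|^2\big)+\beta_j^2\kappa_j\big(\langle y,\chi_Q(x)\rangle-\tfrac12|y|^2\big)+(\xi_Q+\xi_{Q,y})(s-s_Q).$$

Let $\varphi_j$ be their maximum over all $Q$ of level $j$ and all $y\in\Lambda_j$, and set

$$\varphi(x)=h(s)+\sum_{j\ge1}\varphi_j(x).$$

This function is convex and has a nonrandom Lipschitz bound. The *tube* $(Q,y)$ is the set

$$\{x:\ |x-c_Q|_\infty<(\tfrac12-\beta_j)\rho_j,\ \ |\chi_Q(x)-y|_\infty<(\tfrac12-\beta_j)b_j\}.$$

All cubes of level 1 are called *good*. A cube of level $j+1$ is good if it lies in a tube of a good cube of level $j$. Thus the goodness of a cube depends only on the variables $v$ of the larger cubes containing it.

**Proposition 4.1.**

For all values of the random variables:

(a) $\varphi_j=\ell_{Q,y}$ on the tube $(Q,y)$;

(b) $\varphi_j-\frac12\kappa_j|\cdot|^2$ has Lipschitz constant $O(\kappa_j\rho_j)$ on $[0,1]^d$;

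(c) the good cubes of each level have total volume at least $\frac12$.

**Proof.**

We have

$$\ell_{Q,y}(x)=\tfrac12\kappa_j\big(|x|^2-|x-c_Q|^2\big)+O\big(\beta_j^2\kappa_j\rho_j(\rho_j+|x-c_Q|)\big).\tag{4.2}$$

Let $x$ lie in the tube $(Q,y)$. For another cube $Q'$ of level $j$, a coordinatewise comparison gives

$$|x-c_{Q'}|^2-|x-c_Q|^2\ge2\beta_j|c_Q-c_{Q'}|^2 .$$

The error terms in (4.2) for $Q$ and $Q'$ are $O(\beta_j^2\kappa_j|c_Q-c_{Q'}|^2)$. So $\ell_{Q,y}(x)>\ell_{Q',y'}(x)$ for all $y'$, provided $\beta$ is small.

For $Q'=Q$ and $y'\ne y$, the same comparison shows that the second term of $\ell_{Q,y}(x)$ exceeds that of $\ell_{Q,y'}(x)$ by at least $\beta_j^3\kappa_jb_j^2$. The third terms differ by at most $r_j\rho_j=\beta_j^4\kappa_jb_j^2$. This proves (a).

If $\ell_{Q,y}$ attains the maximum at $x\in[0,1]^d$, then (4.2) gives $|x-c_Q|=O(\rho_j)$. Its gradient is therefore $\kappa_jx+O(\kappa_j\rho_j)$, which proves (b).

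In a cube of level $j$, the cubes of level $j+1$ not contained in a tube occupy a fraction $O(\beta_j+\rho_{j+1}/b_j)$ of the volume. By the choice of $\beta$ and $n_1$ these fractions have sum at most $\frac12$. This proves (c). ∎

*Marked points.* Fix $\theta$ with $|\theta|_\infty\le1/(8d)$. A cube $Q$ of level $j$ is *active with index* $k\in J_j$ if

$$2^{k-1}b_j<|v_Q-\theta|_\infty\le2^kb_j .$$

These events are disjoint for different $k$, and their probabilities are comparable to $(2^kb_j)^{d-1}$. The *marked points* of an active cube are the points $x=(s,z)$ such that

- $\chi_Q(x)\in\Lambda_j$ and $|\chi_Q(x)|_\infty\le\rho_j/4$;
- $s$ is the midpoint of a dyadic interval of length $2^{-k}$, and $|s-s_Q|<\rho_j/4$.

For a marked point of a good active cube put

$$\sigma(x)=h'(s)+\sum_{i\le j}\langle\nabla\varphi_i(x),\bar\theta\rangle+\bar\kappa_j\langle x,\bar\theta\rangle,\qquad I(x)=[\sigma(x)+4\eta_k,\ \sigma(x)+5\eta_k).$$

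**Proposition 4.2.**

If $\sigma\in I(x)$, then (a) and (b) of Theorem 4.1 hold for $x$ and $k$.

**Proof.**

Let $y=\chi_Q(x)$ and $x'\in V_k(x)$. Then

$$|\chi_Q(x')-y|_\infty\le b_j/4+\tau_j^{25}<b_j/3,\qquad|x'-c_Q|_\infty<\rho_j/3 .$$

So $V_k(x)$ lies in the tube $(Q,y)$. Since $Q$ is good, $\varphi_1,\dots,\varphi_j$ are affine on this tube. The first coordinate of $x'$ lies in the same open dyadic interval of length $2^{-k}$ as $s$. By Proposition 4.1(b) and (4.1), every $p'\in\partial\varphi(x')$ satisfies

$$|\langle p',\bar\theta\rangle-\sigma(x)|\le3\eta_k+O(\kappa_{j+1}2^{-k})<4\eta_k .$$

This gives (b).

The same inequality shows that the one-sided slopes at $0$ of the convex function $t\mapsto\varphi(x+t\bar\theta)-\sigma t$ lie in $(-9\eta_k,0)$. Now $h'$ jumps by at least $\eta_k$ at each multiple of $2^{-k}$ in $[0,2]$. Hence the slopes are positive for $t\ge9\cdot2^{-k}$. It follows that

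$$\varphi(x+t\bar\theta)\ge\varphi(x)+\sigma t-81\eta_k2^{-k}\qquad\forall\,t\in\mathbb R .$$

By the Hahn–Banach theorem the right hand side extends from this line to an affine minorant of $\varphi$ on $\mathbb R^d$. Its gradient is the vector $p$ required in (a). ∎

For a good active cube let $N_Q=\sum_x\mathbf 1_{I(x)}$, the sum being over its marked points. For other cubes let $N_Q=0$.

**Proposition 4.3.**

Let $N$ be the sum of the functions $N_Q$ over all cubes of levels $j_1,\dots,j_2$, and let $A=A_{j_1}+\dots+A_{j_2}$. Then

$$\mathbb E\int N\,d\sigma\ge c_1A,\qquad\mathbb E\int N^2\,d\sigma\le c_2(A+A^2),$$

with positive constants independent of $j_1$, $j_2$ and $\theta$.

**Proof.**

If $Q$ is active with index $k$, let $m_Q$ be $\eta_k$ times the number of its marked points. Otherwise let $m_Q=0$. This variable depends only on $v_Q$, and $\int N_Q=m_Q$ when $Q$ is good. For an active cube of level $j$, $m_Q$ is comparable to $a_k\rho_j^d(2^kb_j)^{1-d}$. Therefore

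$$\mathbb E\,m_Q\asymp\rho_j^dA_j,\qquad m_Q=O(\tau_j^{37}),\qquad m_Q\le r_j.\tag{4.3}$$

The goodness of $Q$ is independent of $v_Q$, so Proposition 4.1(c) gives the first inequality.

For the second inequality we use two observations.

First, the intervals belonging to the marked points of $Q$ in one tube $(Q,y)$ are disjoint. Between two such points $h'$ increases by at least $\eta_k$, the gradients in $\sigma(x)$ do not change, and $\langle x,\bar\theta\rangle$ increases.

Second, condition on all the variables $v$, and write $\mathbb E_v$ for the conditional expectation. The tubes, good cubes and marked points are then fixed. Up to a constant, $\sigma(x)$ is the sum of $\xi_P+\xi_{P,y}$ over the tubes $(P,y)$ of levels at most $j$ that contain $x$. Suppose that one of these variables, with range of length $r$, does not occur in $\sigma(x')$. Integration in that variable gives

$$\mathbb E_v|I(x)\cap I(x')|\le|I(x)|\,|I(x')|/r.\tag{4.4}$$

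We now sum $\mathbb E\int N_QN_{Q'}$ over all pairs of cubes. A pair contributes only when both cubes are good and active.

*Equal cubes.* The two observations and (4.3) give $\mathbb E_v\int N_Q^2\le m_Q+m_Q^2/r_j\le2m_Q$. The total is $O(A)$.

*Nested cubes.* Let $Q'$ be a proper subcube of the cube $Q$ of level $j$. Being good, it lies in one tube of $Q$. The marked points of $Q$ in that tube contribute at most $m_{Q'}$. By (4.4) the others contribute at most $m_Qm_{Q'}/r_j\le m_{Q'}$. The event that $Q$ is active has probability $O(\tau_j^2)$ and is independent of $m_{Q'}$. Summing over the cubes $Q$ containing $Q'$, and then over $Q'$, we get $O(A)$.

*Other pairs.* Let $i$ be the first level at which the cubes $P\supset Q$ and $P'\supset Q'$ differ. Fix $Q$, $i$ and the level $j'$ of $Q'$. We show that the sum over $Q'$ is at most $\omega_iA_{j'}\,\mathbb E\,m_Q$, where the $\omega_i$ form a fixed summable sequence. By (4.3), the sum of $\mathbb E\,m_{Q'}$ over the cubes of level $j'$ in $P'$ is $O(|P'|A_{j'})$.

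For $i=1$, apply (4.4) to $\xi_P$. This gives $\omega_1=O(1/(\beta_1^2\rho_1))$.

For $i>1$, let $P_0$ be the cube of level $i-1$ containing $P$ and $P'$. If they lie in different tubes of $P_0$, then (4.4) applies with $r=r_{i-1}$. The contribution to $\omega_i$ is

$$O(\rho_{i-1}^d/r_{i-1})=O(\beta_{i-1}^{-4}\tau_{i-1}^{13}).$$

Suppose that they lie in the same tube, and put $\Gamma(x)=h'(s)+\bar\kappa_{i-1}\langle x,\bar\theta\rangle$. By Proposition 4.1(b), the oscillation bound for $h'$, and (4.1), each marked point $x$ of $Q$ satisfies

$$\sigma(x)=\sum_{l<i}\langle\nabla\varphi_l(x),\bar\theta\rangle+\Gamma(c_P)+O(\kappa_i\rho_i).$$

The corresponding formula for $Q'$ contains the same first sum. The lengths of the intervals are at most $\kappa_i\rho_i$. So they can meet only if

$$|\Gamma(c_P)-\Gamma(c_{P'})|=O(\kappa_i\rho_i).\tag{4.5}$$

In the coordinates $(s,\chi)$, where $\chi=\chi_{P_0}(x)$, we have

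$$\Gamma=h'(s)+\bar\kappa_{i-1}\big((1+\langle v_{P_0},\theta\rangle)s+\langle\chi,\theta\rangle\big)+\text{const}.$$

Here $h'$ is nondecreasing and $1+\langle v_{P_0},\theta\rangle\ge\frac12$. Divide the range of $\chi$ in the tube into $O((b_{i-1}/\rho_i)^{d-1})$ cells of side $\rho_i$. In each cell, (4.5) confines $s_{P'}$ to an interval of length $O(\rho_i)$. The cubes $P'$ of the tube that satisfy (4.5) thus have total volume $O(b_{i-1}^{d-1}\rho_i)$.

This collection of cubes depends only on $v_{P_0}$, so it is independent of $m_Q$ and $m_{Q'}$. Applying (4.4) to $\xi_P$, we get the contribution

$$O\Big(\frac{b_{i-1}^{d-1}\rho_i}{\beta_i^2\kappa_i\rho_i}\Big)=O(\beta_i^{-2}\tau_{i-1}^{d-1})$$

to $\omega_i$. Both contributions are summable in $i$. Summation over $i$, $j'$ and $Q$ gives a constant multiple of $A^2$. ∎

**Proof of Theorem 4.1.**

Given $j_1$, choose $j_2$ so that $A\ge1$. By the Cauchy–Schwarz inequality,

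$$\mathbb E\,|\{\sigma:N(\sigma)>0\}|\ge c_1^2/(2c_2).$$

All the intervals $I(x)$ lie in one fixed bounded interval. Letting $j_1\to\infty$, we obtain the same lower bound for the expected measure of the set of $\sigma$ covered at infinitely many levels.

The construction is jointly measurable in $\theta$, $\sigma$ and the random variables. Integration over $\theta$ shows that, for some choice of these variables, the set $\Omega$ of pairs $(\theta,\sigma)$ covered at infinitely many levels has positive measure. Proposition 4.2 completes the proof. ∎

## 5. THE INTEGRAL TEST

The preceding results combine into the main theorem. Here $Y$, $C$ and $e$ are fixed, and "every problem" allows arbitrary $n$, $m$ and $K$.

**Theorem 5.1.**

Let $q\ge2$ and let $\psi$ be a gauge. The following statements are equivalent:

(a) $\displaystyle\int_0^{\varepsilon_0}\psi(\varepsilon)^{-q-1}\,d\varepsilon<\infty$.

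(b) For every problem and almost every $\pi$, the problem $(P_\pi)$ has joint rate $\psi$.

(c) For every problem and almost every $\pi$, the problem $(P_\pi)$ has primal rate $\psi$.

(d) For every problem and almost every $\pi$, the problem $(P_\pi)$ has dual rate $\psi$.

(e) For every problem and almost every $\pi$ there is a $\gamma$ such that, for all small $\varepsilon>0$, each $\varepsilon$-solution $x$ lies within $\gamma\psi(\varepsilon)$ of an exact solution $x'$ with $f_\pi(x')\le f_\pi(x)$.

If (a) holds, the distances in (b)–(e) can be taken to be $o(\psi(\varepsilon))$, uniformly over the triples or solutions. If (a) fails, each of (b)–(e) fails on a set of $\pi$ of positive measure for a problem with $q$ variables and one scalar constraint.

**Proof.**

For large $k$ put $\varepsilon_k=\psi^{-1}(2^{-k})$. This is the measure of the set on which $\psi^{-q-1}\ge2^{k(q+1)}$. Hence (a) is equivalent to

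$$\sum_k2^{k(q+1)}\varepsilon_k<\infty.\tag{5.1}$$

Assume (5.1). For fixed positive integers $l$ and $i$, Theorems 3.1 and 3.2 show that the sets

$$\mathcal P_l(\gamma_0^2\varepsilon_k,\,2^{-k}/i)\cup\mathcal D_l(\varepsilon_k,\,2^{-k}/i)$$

have summable measures. By the Borel–Cantelli lemma, almost every $\pi\in\Pi_l$ belongs, for each $i$, to only finitely many of them.

Take such a $\pi$, and let $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$ with $k$ large. Correct a given $\varepsilon$-saddle triple by Proposition 2.1. Part (a) of that proposition gives $|\lambda'-\lambda|_\infty<2^{-k}/i$. Part (b), used with the triple $(x,w',\lambda')$, gives $|x'-x|_\infty<2^{-k}/i$. Since $2^{-k}<2\psi(\varepsilon)$ and $i$ is arbitrary, both distances are $o(\psi(\varepsilon))$. The sets $\Pi_l$ contain almost every feasible $\pi$, and for infeasible $\pi$ there is nothing to prove. This gives (b), and hence (c) and (d).

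For (e), complete $x$ to an $\varepsilon$-saddle triple. By compactness there is an exact solution $x'$ with $f_\pi(x')\le f_\pi(x)$. Taking $y'=f_\pi(x)$ in Definition 3.1 gives the same bound for $|x'-x|$.

Now suppose that (5.1) fails. The series still diverges after any fixed shift of the index of $\varepsilon_k$. We can therefore choose integers $i_k\to\infty$ so slowly that the numbers

$$a_k=\min\{1,\ 2^{k(q+1)}\varepsilon_{k+i_k}/81\}$$

have a divergent sum. Apply Theorem 4.1 with $d=q$, and let $L$ be a Lipschitz constant of $\varphi$. All $\varepsilon$-subgradients of $\varphi$ have norm at most $L$.

For $(\theta,\sigma)\in\Omega$, let $k$ run through the infinite sequence given by that theorem, with the corresponding $x$, $p$ and $\varepsilon$. Then

$$\psi(\varepsilon)=o(2^{-k}),\qquad\sqrt\varepsilon\le9\cdot2^{-3k/2}=o(2^{-5k/4}).\tag{5.2}$$

In both examples below $X=\mathbb R^q$, $Z=\mathbb R$, $K=\mathbb R_+$ and $g=0$. We fix $w_0\in B\cap\operatorname{int}C^+$. Implied constants may depend on $\pi$ and $\gamma$.

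*Failure of (c) and (e).* Let $\Delta=[-1,2]^q$ and $f=\varphi\,e$. Restrict $(S,u)$ to the open set on which $u>\max_\Delta S$, so that $F_\pi=\Delta$.

Consider the linear maps $T':\mathbb R^{q-1}\to Y$ for which $Y=T'(\mathbb R^{q-1})\oplus\mathbb Re$ and the compact set

$$W=\{w:\langle w,e\rangle=1,\ |T'^*w|\le L\}$$

lies in $\operatorname{int}C^+$. They form an open set, which contains the large multiples of any isomorphism onto $w_0^\perp$. Define

$$T(s,z)=T'(z-s\theta)-s\sigma e .$$

For fixed $T'$, the first column of $T$ is an invertible linear function of $(\theta,\sigma)$. So the parameters $\pi$ obtained with $(\theta,\sigma)\in\Omega$ form a set of positive measure.

Fix such a $\pi$. Choose $w\in W$ so that $-T'^*w$ consists of the last $q-1$ coordinates of $p$. Since $\langle p,\bar\theta\rangle=\sigma$, we have $T^*w=-p$, and hence $\langle w,f_\pi\rangle=\varphi-\langle p,\cdot\rangle$. Thus $(x,w,0)$ is an $\varepsilon$-saddle triple and $x$ is an $\varepsilon$-solution.

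Suppose that the property in (c) or (e) holds at $\pi$. For large $k$ it provides a point $x'$ whose value cannot be decreased by a positive multiple of $e$, and which satisfies

$$|x'-x|\le\gamma\psi(\varepsilon),\qquad c:=f_\pi(x)+\gamma\sqrt\varepsilon\,e-f_\pi(x')\in C .$$

We have $\langle w,c\rangle\le\varepsilon+\gamma\sqrt\varepsilon$. As $W$ is a compact subset of $\operatorname{int}C^+$, it follows that $|c|=O(\sqrt\varepsilon)$. Hence $|f_\pi(x')-f_\pi(x)|=O(\sqrt\varepsilon)$.

Write $x'=x+t\bar\theta+(0,\zeta)$. Since $f_\pi(x')-f_\pi(x)\in T'\zeta+\mathbb Re$, we get $|\zeta|=O(\sqrt\varepsilon)$. By (5.2), $x'\in V_k(x)$ for large $k$. Now $T\bar\theta=-\sigma e$, so by Theorem 4.1(b) a short step from $x'$ in the direction $\bar\theta$ decreases $f_\pi$ by a positive multiple of $e$. The step stays in $\Delta$, and we have a contradiction.

*Failure of (d).* Let $\Delta$ be the closed ball of radius $L$ around $0$, and let $f=\varphi^*e$, where

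$$\varphi^*(\bar p)=\max\{\langle\bar p,a\rangle-\varphi(a):a\in[-1,2]^q\}.$$

Take $S=-\mu\langle\bar\theta,\cdot\rangle$ and $u=-\mu\sigma$ with $1<\mu<2$. The constraint is then $\langle\bar p,\bar\theta\rangle\ge\sigma$. The weighted Lagrangian is

$$\varphi^*(\bar p)-\langle a(w,\lambda),\bar p\rangle+\lambda\mu\sigma,\qquad\text{where } a(w,\lambda)=-T^*w+\lambda\mu\bar\theta.\tag{5.3}$$

We require $a(\cdot,\cdot)$ to be an affine bijection from $\{w:\langle w,e\rangle=1\}\times\mathbb R$ onto $\mathbb R^q$, whose inverse maps $[0,1]^q$ into $\operatorname{int}C^+\times(0,\infty)$. This is an open condition on $(T,\mu,\theta)$. For any $\mu$ and $\theta$ it is met by taking $-T^*w=(-1,D(w-w_0))$ on the hyperplane, where $D$ is a large multiple of an isomorphism from $e^\perp$ onto $\mathbb R^{q-1}$. So the admissible $\pi$ with $(\theta,\sigma)\in\Omega$ again form a set of positive measure.

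Fix such a $\pi$, and choose $(w,\lambda)$ with $a(w,\lambda)=x$. The point $p$ lies in $\Delta$ and satisfies the constraint with equality. Moreover

$$\varphi^*(p)-\langle x,p\rangle\le-\varphi(x)+\varepsilon\le\varphi^*(\bar p)-\langle x,\bar p\rangle+\varepsilon\qquad\forall\,\bar p .$$

Thus $(p,w,\lambda)$ is an $\varepsilon$-saddle triple.

Suppose that it has a $\gamma$-correction $(p',w',\lambda')$ with $|\lambda'-\lambda|\le\gamma\psi(\varepsilon)$. By (5.2), the point

$$x'=a(w',\lambda')=x+(\lambda'-\lambda)\mu\bar\theta+O(\sqrt\varepsilon)$$

belongs to $V_k(x)$ for large $k$. By (5.3), $p'$ minimizes $\varphi^*-\langle x',\cdot\rangle$ on $\Delta$. The minimum equals $-\varphi(x')$, because $\Delta$ contains $\partial\varphi(x')$. As $x'$ is interior to $[-1,2]^q$, this forces $p'\in\partial\varphi(x')$. Theorem 4.1(b) now gives $\langle p',\bar\theta\rangle<\sigma$, contrary to the feasibility of $p'$.

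Hence (c), (d) and (e) all fail, and so does (b). ∎

## 6. CONCLUSION

For almost every affine perturbation of a problem in the sense of Definition 2.1, a small duality gap implies that the computed decision, weights and multiplier are all near those of a single exact saddle triple. The bound is uniform over all weights, including those on the boundary of the dual cone. For $q\ge2$, the gauges valid for all problems are exactly those that pass the integral test. In particular, every Hölder exponent below $1/(q+1)$ is valid, while the gauge $(\varepsilon\log(1/\varepsilon))^{1/(q+1)}$ already fails, for decisions and for multipliers separately.

The upper bounds also apply to the distance from the set of all exact triples. Our proof of necessity uses the requirement that a correction nearly preserve the weights and not worsen the criteria by more than $O(\sqrt\varepsilon)$. We have not determined the exact class of gauges when that requirement is dropped.
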